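\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{\bf\Large The Two-Parameter Penalty beyond the Recovery Threshold:
Exact Worst-Case Error and Stable Recovery under $\delta_{2s}<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{13cm}
{\small\textbf{Abstract}\quad
Li, Chen, Ge, and Yang proved that minimizing the penalty
$P_{a,p}(x)=\sum_i\frac{(a+1)|x_i|^p}{a+|x_i|^p}$, after a normalization,
recovers $s$-sparse signals exactly and stably when the restricted isometry
constant $\delta_{2s}$ lies below a certain bound. That bound is smaller than
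the sharp one for $\ell_p$ minimization. We prove dimension-free error bounds
for every $a\in(0,\infty)$ and $p\in(0,1]$ under the sole condition
$\delta_{2s}<1$, with no normalization and no restriction on the size of the
signal. This includes a range in which the error of $\ell_p$ minimization is
unbounded. For $p\le\frac{s}{s+1}$, we determine the worst-case noiseless error
exactly, for every value of the restricted isometry constant. For the same $p$,
we find the order of the worst-case error at noise level $\epsilon$. As
$\epsilon\to0^+$, it is linear below the threshold for exact recovery, has order
$\epsilon^{1/(1+p)}$ at the threshold, and stays of the order of the noiseless
error above it. We also treat approximately sparse signals.

\smallskip
2020 \emph{Mathematics Subject Classification}. Primary 94A12; Secondary 90C26.

\emph{Key words and phrases}. sparse signal recovery, restricted isometry
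property, two-parameter nonconvex penalty, worst-case error, H\"older stability.}
\end{minipage}
\end{center}

\tableofcontents

\section{Introduction}

Compressed sensing seeks to reconstruct an $s$-sparse vector $x\in\mathbb R^N$,
that is, a vector with at most $s$ nonzero components, from a matrix
$A\in\mathbb R^{M\times N}$ and data $y$ with $\|Ax-y\|_2\le\epsilon$.
For $a\in(0,\infty)$ and $p\in(0,1]$, Li, Chen, Ge, and Yang \cite{LCGY}
proposed to solve
\begin{equation}\label{eq-P}
\min_{z\in\mathbb R^N}P_{a,p}(z):=\sum_{i=1}^N\frac{(a+1)|z_i|^p}{a+|z_i|^p}
\quad\text{subject to}\ \ \|Az-y\|_2\le\epsilon .
\end{equation}
The case $p=1$ is the transformed $\ell_1$ model \cite{ZX18}, and the limit
$a\to\infty$ is $\ell_p$ minimization.

Guarantees for such models are usually stated through the restricted isometry
property (RIP) of Cand\`es and Tao \cite{CT05}. The constant
$\delta_{2s}=\delta_{2s}(A)$ is the least $\delta\ge0$ such that
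$$(1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta)\|z\|_2^2$$
for all $2s$-sparse $z$. Cai and Zhang \cite{CZ14} proved that
$\delta_{2s}<1/\sqrt2$ suffices for $\ell_1$ minimization. Zhang and Li
\cite{ZL19} proved that $\delta_{2s}<\delta(p)$ suffices for $\ell_p$
minimization, where
\begin{equation}\label{eq-ZL}
\delta(p):=\frac{\eta}{2-p-\eta},\qquad p\eta^{2/p}+2\eta=2-p,\quad\eta>0.
\end{equation}
Neither bound can be raised uniformly in $s$; the counterexamples go back to
Davies and Gribonval \cite{DG09}. Sufficient conditions depending on $s$ are
given in \cite{YSMGS}, and sharp thresholds for the LASSO in \cite{Z26}.

The main results of \cite[Theorems 2.10--2.12]{LCGY} give exact and stable
recovery by a normalized form of \eqref{eq-P} when
$\delta_{2s}<\overline\delta$. Here $\overline\delta$ is defined as in
\eqref{eq-ZL}, with $p\eta^{2/p}$ replaced by $\frac{a+1}{a}p\eta^{2/p}$.
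Thus $\overline\delta<\delta(p)$, and $\overline\delta\to0$ as $a\to0^+$.
The sequel \cite{LCGHY} uses the same bound for approximately sparse image
gradients. Exact recovery under $\delta_{2s}<\delta(p)$ can already be deduced
from \cite{ZL19} and the comparison of sparseness measures by Gribonval and
Nielsen \cite{GN07}, so we do not regard that improvement as new.

All these results stop below the threshold for exact recovery. For $\ell_p$
minimization this is unavoidable: by homogeneity, one failure produces
arbitrarily large errors. To approach $\delta_{2s}=1$, one has to decrease $p$
\cite{S12}, or choose a penalty depending on the matrix and the data
\cite{WC16}. Moreover, Liu, Jin, and Gu \cite{LJG15} showed that, for a
nonhomogeneous penalty, exact recovery need not imply an error bound linear in
$\epsilon$ for all feasible vectors whose penalty is at most that of $x$.

This article describes the error of \eqref{eq-P}, for fixed $a$ and $p$, on the
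whole range $\delta_{2s}<1$. Its contributions are the following.
\begin{enumerate}
\item[(i)] For an explicit finite function $E$, every minimizer $x^\sharp$
satisfies
$$\|x^\sharp-x\|_2\le\max\Big\{E(\Delta),\frac{3\epsilon}{\Delta-\delta_{2s}}\Big\}
\quad\text{for all }\Delta\in(\delta_{2s},1).$$
The function $E$ vanishes precisely on an interval $[0,\delta_*]$ with
$\delta_*\ge\delta(p)$ (Theorem \ref{thm-stable}). A version for approximately
sparse signals is given in Theorem \ref{thm-comp}.
\item[(ii)] If $p\le\frac{s}{s+1}$, then $E(\delta)$ equals the worst-case
noiseless error over all matrices with $\delta_{2s}\le\delta$, for every
$\delta<1$. For every $p$, we obtain the exact asymptotics of this error as
$s\to\infty$ (Theorem \ref{thm-exact}).
\item[(iii)] If $p\le\frac{s}{s+1}$, $N\ge3s$, and $\delta$ is bounded away from
$1$, then the worst-case error is comparable, uniformly in $a$, $s$, and $N$, to
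\begin{equation}\label{eq-rate}
\mathcal R(\delta,\epsilon):=\epsilon
+\min\Big\{\frac{\epsilon}{(\delta_*-\delta)_+},
\big(as^{p/2}\epsilon\big)^{\frac1{1+p}}\Big\}
+\sqrt s\,\big[a(\delta-\delta_*)_+\big]^{\frac1p}
\end{equation}
(Theorem \ref{thm-noise}). The lower bound holds for actual minimizers of
\eqref{eq-P}.
\end{enumerate}

Section \ref{sec-main} states the results and proves the general error bounds.
Section \ref{sec-sharp} proves their sharpness, and Section \ref{sec-con}
records what remains open.

We use the following conventions. The integers $s\ge1$ and $N>2s$ are fixed,
while $M$ is arbitrary. For an index set $T$, we write $T^\complement$ for its
complement, $\mathbf 1_T$ for its indicator vector, and $x_T$ for the vector
equal to $x$ on $T$ and to zero elsewhere. The standard basis vectors are
$\mathbf e_i$. We put $t_+:=\max\{t,0\}$, and a quotient with denominator zero is
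read as $\infty$. The symbols $\lesssim$, $\gtrsim$, and $\sim$ hide positive
constants depending only on $p$.

\section{$P_{a,p}$ Minimization under $\delta_{2s}<1$}\label{sec-main}

Subsection \ref{sub-E} introduces the function $E$. The main results are stated
in Subsection \ref{sub-results}, and Theorems \ref{thm-stable} and
\ref{thm-comp} are proved in Subsection \ref{sub-proofs}.

\subsection{The Penalty and the Error Function}\label{sub-E}

A constant factor does not affect \eqref{eq-P}, so we work with
$$\rho(t):=\frac{|t|^p}{a+|t|^p},\qquad
P(z):=\sum_{i=1}^N\rho(z_i)=\frac{P_{a,p}(z)}{a+1}.$$
The function $\rho$ is even, increasing and concave on $[0,\infty)$, and zero at
the origin. Hence it is subadditive, and $\rho(\theta t)\ge\theta\rho(t)$ for
$\theta\in[0,1]$.

Although $P$ is bounded, \eqref{eq-P} has a minimizer whenever it is feasible.
Indeed, suppose that a nonzero $v\in\mathrm{Ker}\,A$ is supported in the support
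of $z$. Then $t\mapsto P(z+tv)$ is concave and nonnegative on the largest closed
interval around $0$ on which no component changes sign. Its minimum there is
attained at a finite endpoint, where the support is smaller. It therefore
suffices to minimize over feasible vectors supported on linearly independent
columns, and these form a compact set.

\begin{definition}
For $\delta\in[0,1)$, $r>1$, and $\mu>s$, let
$$\kappa(\delta):=\frac{1+\delta}{1-\delta},\qquad
\varphi(r):=\frac{r^{2/p}+r}{r-1},\qquad
\alpha_\mu(\delta):=\Big[\frac{s}{\max\{s,\ \kappa(\delta)(\mu-s)-\mu\}}\Big]^{\frac12},$$
and
\begin{equation}\label{eq-Emu}
E_\mu(\delta):=\sqrt{\kappa(\delta)(\mu-s)}\,
\Big[\frac{a\,(s-\mu\,\alpha_\mu(\delta)^p)_+}{\mu-s}\Big]^{\frac1p}.
\end{equation}
Let $\mathcal M:=\{s+1,\ldots,N-s\}$ if $p\le\frac{s}{s+1}$, and
$\mathcal M:=(s,N-s]$ otherwise. Define $E$ and $\delta_*$ by
\begin{equation}\label{eq-E}
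E(\delta):=\max_{\mu\in\mathcal M}E_\mu(\delta),\qquad
\kappa(\delta_*):=\min_{\mu\in\mathcal M}\varphi(\mu/s).
\end{equation}
For $\delta\in(0,1)$, we call $(\mu,b,c)$ a \emph{$\delta$-triple of size $R>0$}
if $\mu>s$, $b\ge c>0$, and
\begin{equation}\label{eq-triple}
R^2=sb^2+\mu c^2=\kappa(\delta)(\mu-s)c^2 .
\end{equation}
\end{definition}

A triple represents a vector with $s$ components equal to $b$ and $\mu$
components equal to $c$, where $\mu$ need not be an integer. Note that
$(\mu,b,c)$ with $b,c>0$ is a $\delta$-triple if and only if $\mu\ge s/\delta$
and $c/b=\alpha_\mu(\delta)$.

\begin{lemma}\label{lem-E}
\begin{enumerate}
\item[\rm(i)] A $\delta$-triple of size $R$ satisfies $\mu\rho(c)\le s\rho(b)$
if and only if $R\le E_\mu(\delta)$. In this case,
$$R^2\le2sb^2\quad\text{and}\quad
b^p\le\frac{ap}2\big[\kappa(\delta)-\varphi(\mu/s)\big].$$
\item[\rm(ii)] The function $E$ is continuous on $[0,1)$, vanishes precisely on
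$[0,\delta_*]$, and satisfies
\begin{equation}\label{eq-Ebound}
E(\delta)\le\sqrt{2s}\,
\Big[\frac{ap\,(\delta-\delta_*)_+}{(1-\delta)(1-\delta_*)}\Big]^{\frac1p}.
\end{equation}
\item[\rm(iii)] $\min_{r>1}\varphi(r)=\kappa(\delta(p))$, and hence
$\delta_*\ge\delta(p)\ge1/\sqrt2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r:=\mu/s$ and $\alpha:=c/b$. Since $1/\rho(t)=1+at^{-p}$, the inequality
$\mu\rho(c)\le s\rho(b)$ is equivalent to each of
$$(\mu-s)c^p\le a(s-\mu\alpha^p)\qquad\text{and}\qquad
\alpha^{-p}\ge r+(r-1)\frac{b^p}{a}.$$
The first is equivalent to $R\le E_\mu(\delta)$. It also gives
$\mu\alpha^2\le\mu\alpha^p\le s$, so $R^2\le2sb^2$. The second, together with the
convexity of $t^{2/p}$, gives
$$\kappa(\delta)(r-1)=\alpha^{-2}+r\ge r^{2/p}+r+\frac2p(r-1)\frac{b^p}a .$$
This proves (i).

The function $E_\mu(\delta)$ is jointly continuous and vanishes for
$\mu\delta\le s$, so $E$ is continuous. Moreover, $E_\mu(\delta)=0$ if and only
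if $\kappa(\delta)\le\varphi(\mu/s)$. If $E_\mu(\delta)>0$, we apply (i) to the
triple of size $E_\mu(\delta)$ and obtain \eqref{eq-Ebound}. This proves (ii).

The function $\varphi$ tends to infinity at both ends of $(1,\infty)$. The
equation $\varphi'(r)=0$ is the equation in \eqref{eq-ZL} with $\eta=1/r$, and at
this point $\varphi(r)=(\frac2p-1)r^{2/p}=\kappa(\delta(p))$. Finally,
$\varphi(r)\ge\frac{r^2+r}{r-1}\ge3+2\sqrt2=\kappa(1/\sqrt2)$.
\end{proof}

\subsection{Stable Recovery and Worst-Case Error}\label{sub-results}

\begin{theorem}\label{thm-stable}
Let $a\in(0,\infty)$, $p\in(0,1]$, and $\delta_{2s}(A)<1$. Let $x$ be $s$-sparse
with $\|Ax-y\|_2\le\epsilon$. Then, for every minimizer $x^\sharp$ of
\eqref{eq-P} and every $\Delta\in(\delta_{2s},1)$,
\begin{equation}\label{eq-main}
\|x^\sharp-x\|_2\le\max\Big\{E(\Delta),\ \frac{3\epsilon}{\Delta-\delta_{2s}}\Big\}.
\end{equation}
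In particular, if $\epsilon=0$, then $\|x^\sharp-x\|_2\le E(\delta_{2s})$.
\end{theorem}

For $\delta\in(0,1)$ and $\epsilon\ge0$, the \emph{worst-case error}
$\mathcal E(\delta,\epsilon)$ is the supremum of $\|x^\sharp-x\|_2$ over all
matrices $A$ with $N$ columns and $\delta_{2s}(A)\le\delta$, all $s$-sparse $x$,
all $y$ with $\|Ax-y\|_2\le\epsilon$, and all minimizers $x^\sharp$ of
\eqref{eq-P}. The next two theorems show that \eqref{eq-main} is sharp.

\begin{theorem}\label{thm-exact}
Let $a\in(0,\infty)$ and $\delta\in(0,1)$. If $0<p\le\frac s{s+1}$, then
$$\mathcal E(\delta,0)=E(\delta)=\max_{m\in\{s+1,\ldots,N-s\}}E_m(\delta).$$
Moreover, for every $p\in(0,1]$, as $s\to\infty$ and $N/s\to\infty$,
$$\frac{\mathcal E(\delta,0)}{\sqrt s}\to
a^{\frac1p}\sup_{r\ge1/\delta}\sqrt{\kappa(\delta)(r-1)}\,
\Big[\frac{\big(1-r[\kappa(\delta)(r-1)-r]^{-p/2}\big)_+}{r-1}\Big]^{\frac1p}.$$
\end{theorem}

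\begin{theorem}\label{thm-noise}
Let $a\in(0,\infty)$, $0<p\le\frac s{s+1}$, and $N\ge3s$. Then, for all
$\delta\in(0,1)$ and $\epsilon\ge0$,
$$\mathcal R(\delta,\epsilon)\lesssim\mathcal E(\delta,\epsilon)
\lesssim(1-\delta)^{-\frac1p}\,\mathcal R(\delta,\epsilon),$$
where $\mathcal R$ is as in \eqref{eq-rate}. The upper bound holds for every
$p\in(0,1]$.
\end{theorem}

Our last theorem allows signals which are not sparse.

\begin{theorem}\label{thm-comp}
Let $a\in(0,\infty)$, $p\in(0,1]$, and $\delta:=\delta_{2s}(A)<1$. Let
$x\in\mathbb R^N$ satisfy $\|Ax-y\|_2\le\epsilon$, and let
$\sigma:=\min_{|S|=s}P(x_{S^\complement})$. Suppose that
$\Delta\in[\delta(p),1)$, $\Delta>\delta$, and $28\sigma\le s(\Delta-\delta)$.
Then every minimizer $x^\sharp$ of \eqref{eq-P} satisfies
$$\|x^\sharp-x\|_2\le\max\left\{\frac{4\epsilon}{\Delta-\delta},\
\sqrt{3s}\Big[\frac{28a\sigma}{s(\Delta-\delta)}\Big]^{\frac1p},\
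\sqrt{3s}\Big[\frac{ap\,(\Delta-\delta(p))}{(1-\Delta)(1-\delta(p))}\Big]^{\frac1p}\right\}.$$
\end{theorem}

\begin{remark}
\begin{enumerate}
\item[(i)] The normalization in \cite{LCGY} amounts to minimizing
$P_{a,p}(\cdot/\beta)$, which is a multiple of $P_{a\beta^p,p}$. Our results
therefore apply for every $\beta>0$. Theorem \ref{thm-stable} gives exact
recovery for $\delta_{2s}\le\delta_*$, and the bound
$3\epsilon/(\delta_*-\delta_{2s})$ for $\delta_{2s}<\delta_*$, where
$\delta_*>\overline\delta$. This constant is independent of $a$ and $\beta$. We
do not claim that it is always smaller than the constants in \cite{LCGY}.

\item[(ii)] Taking $\Delta=(1+\delta_{2s})/2$ and using \eqref{eq-Ebound}, we
obtain
$$\|x^\sharp-x\|_2\le\max\Big\{\frac{6\epsilon}{1-\delta_{2s}},\
\sqrt{2s}\Big(\frac{2ap}{1-\delta_{2s}}\Big)^{\frac1p}\Big\}.$$
Thus, for $\epsilon>0$, the choice $a=(\epsilon/\sqrt s)^p$ gives an error
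$O(\epsilon)$ whenever $\delta_{2s}<1$, even for $p=1$. This condition cannot be
relaxed, because a matrix with $\delta_{2s}=1$ can have a nonzero $2s$-sparse
null vector.

\item[(iii)] Under the assumptions of Theorem \ref{thm-noise}, recovery is exact
at $\delta=\delta_*$, while
$$\mathcal E(\delta_*,\epsilon)\sim\epsilon+(as^{p/2}\epsilon)^{1/(1+p)}.$$
In contrast, the worst-case noiseless error of $\ell_p$ minimization is infinite
for every $\delta\ge\delta_*$; see Remark \ref{rem-examples}(i).

\item[(iv)] Since $a\sigma\le\|x_{S^\complement}\|_p^p$ whenever $|S|=s$, the
second term in Theorem \ref{thm-comp} is bounded by a multiple of the usual
quantity $s^{1/2-1/p}\|x_{S^\complement}\|_p$. Some restriction on $\sigma$ is
necessary; see Remark \ref{rem-examples}(ii).
\end{enumerate}
\end{remark}

\subsection{Proofs of Theorems \ref{thm-stable} and \ref{thm-comp}}\label{sub-proofs}

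The proofs rest on two propositions. The first replaces an error vector by a
triple. The second shows that $\mu$ can be taken to be an integer.

\begin{proposition}\label{prop-reduce}
Let $\Delta\in[\frac35,1)$, $\delta:=\delta_{2s}(A)<\Delta$, and $\sigma\ge0$.
Suppose that $h\in\mathbb R^N$ satisfies
$P(h_{S^\complement})\le P(h_S)+2\sigma$ for some $S$ with $|S|=s$, and that
$(\Delta-\delta)\|h\|_2>\frac32\|Ah\|_2$. Then there is a $\Delta$-triple
$(\mu,b,c)$ of size at least $\|h\|_2$ such that $\mu\le N-s$ and
\begin{equation}\label{eq-cone}
\mu\rho(c)\le\lfloor\mu\rfloor\rho(c)+\rho\big((\mu-\lfloor\mu\rfloor)c\big)
\le s\rho(b)+2\sigma .
\end{equation}
\end{proposition}

\begin{proposition}\label{prop-integer}
Let $p\le\frac s{s+1}$ and $\Delta\in(0,1)$. If a $\Delta$-triple of size $R$
with $\mu\le N-s$ satisfies \eqref{eq-cone} with $\sigma=0$, then so does a
$\Delta$-triple of size $R$ with an integer $\mu\le N-s$.
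\end{proposition}

We need the following elementary fact. An extreme point of
$\{t\in[0,1]^I:\sum_it_i=\mu\}$ has at most one component in $(0,1)$.
Consequently, let $v$ be a nonnegative vector with $\|v\|_1=1$, and let $i$ be a
positive integer with $i\|v\|_\infty\le1$. Then there is a random vector $V_i$
such that
\begin{equation}\label{eq-V}
\mathbb EV_i=v,\qquad V_i=\tfrac1i\mathbf 1_J
\ \text{ for a random set }J\subset\operatorname{supp}(v)\text{ with }|J|=i .
\end{equation}
This is a form of the sparse convex-combination technique of Cai and Zhang
\cite{CZ14} and of Xu and Xu \cite{XX13}. Case 1 in the proof of the next lemma
is essentially the argument of \cite{CZ14}, with the vector split at an index
that depends on $h$. The other cases deal with a component lying exactly at the
splitting level.

\begin{lemma}\label{lem-key}
Let $\Delta\in[\frac35,1)$, $K:=\kappa(\Delta)$, and
$\delta:=\delta_{2s}(A)<\Delta$. Suppose that $h\in\mathbb R^N$ satisfies, for
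every $c>0$,
\begin{equation}\label{eq-star}
\sum_{i=1}^N\max\{h_i^2,c|h_i|\}\ge
K\Big(\sum_{i=1}^N\min\{c^2,c|h_i|\}-2sc^2\Big).
\end{equation}
Then $(\Delta-\delta)\|h\|_2\le\frac32\|Ah\|_2$.
\end{lemma}

\begin{proof}
If $h$ is $2s$-sparse, then
$\|Ah\|_2\ge\sqrt{1-\delta}\,\|h\|_2\ge(\Delta-\delta)\|h\|_2$. Otherwise, after
permuting the columns of $A$ and changing their signs, we may assume that
$h_1\ge\cdots\ge h_N\ge0$ and $h_{2s+1}>0$. Let
$$\omega:=\frac K{K-1}=\frac{1+\Delta}{2\Delta}\in\Big(1,\frac43\Big],\qquad
\gamma:=\omega-1,\qquad S_i:=h_{i+1}+\cdots+h_N.$$
Let $j$ be the least element of $\{0,\ldots,2s-1\}$ with
$S_{j+1}\ge2\omega(2s-j-1)h_{j+1}$; the index $2s-1$ always qualifies. Put
$l:=2s-j$ and $c:=\max\{h_{j+1},S_j/(2\omega l)\}$. If $j\ge1$, then the
minimality of $j$ gives $h_j\ge c$. By homogeneity, we may assume that $c=1$.
Define
$$u:=h_{\{1,\ldots,j\}},\qquad H:=\|u\|_2^2+l,\qquad
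\vartheta:=2\omega l-S_j\ge0 .$$
If $\vartheta>0$, then $h_{j+1}=1$, and the choice of $j$ gives
$\vartheta\le2\omega-1$. For $c=1$, inequality \eqref{eq-star} reads
$\|u\|_2^2+S_j\ge K(S_j-l)$. Therefore
\begin{equation}\label{eq-H}
\|h\|_2^2\le\|u\|_2^2+S_j\le\omega H .
\end{equation}
The vector $g:=(2\omega-1)u+\vartheta\mathbf e_{j+1}$ is $2s$-sparse. Since
$2\omega-1=1/\Delta$, it satisfies
$$\|g\|_2\le\frac{\sqrt H}\Delta,\qquad
\langle h,g\rangle=2\omega H-(\|u\|_2^2+S_j)\ge\omega H .$$

Let $B(z,z'):=(1+\delta)\langle z,z'\rangle-\langle Az,Az'\rangle$ and
$B(z):=B(z,z)$. For $2s$-sparse $z$ we have $0\le B(z)\le2\delta\|z\|_2^2$.
In Cases 1--3 below, we show that
\begin{equation}\label{eq-B}
B(h,g)\le2\delta\omega^2H .
\end{equation}
This suffices. Indeed, it implies
$$\frac{\sqrt{2H}}{\Delta}\|Ah\|_2\ge\langle Ah,Ag\rangle
\ge(1+\delta)\omega H-2\delta\omega^2H=\frac{\Delta-\delta}{\Delta}\,\omega H,$$
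and \eqref{eq-H} gives $\|h\|_2\le\omega\sqrt H$.

\textbf{Case 1.} $\vartheta=0$. Apply \eqref{eq-V} to $v:=(h-u)/(2\omega l)$.
Then $h=\mathbb E(u+2\omega lV_l)$, and
$$B(h,g)=\mathbb E\big[B(\omega u+\omega lV_l)-B(\gamma u-\omega lV_l)\big]
\le2\delta\omega^2H .$$

From now on, let $\vartheta>0$. Put
$$\tau:=S_{j+1}=2\omega l-1-\vartheta>0,\qquad
v:=\frac{h-u-\mathbf e_{j+1}}\tau,\qquad
\lambda:=\frac{1+\vartheta}{2\omega}\in(0,1].$$
We have $l\|v\|_\infty\le1$. This is trivial for $l=1$, and for $l\ge2$ it
follows from $\tau\ge2\omega(l-1)\ge l$. So $V_1,\ldots,V_l$ exist. For
$\xi\in\mathbb R^3$ and $1\le i\le l$, define
$$q(\xi):=B(\xi_1u+\xi_2\mathbf e_{j+1}+\xi_3v),\qquad
q_i(\xi):=\mathbb E\,B(\xi_1u+\xi_2\mathbf e_{j+1}+\xi_3V_i).$$
Then
\begin{equation}\label{eq-qi}
q_i(\xi)=q(\xi)+\xi_3^2\,\mathbb E\,B(V_i-v).
\end{equation}
Consider the column vectors $w:=\omega(1,1,l-1)$ and $w':=\omega(1,0,l)$, and let
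$$f:=w-(1,1,\tau),\qquad f':=w'-(1,1,\tau),\qquad
\Sigma:=\lambda ff^T+(1-\lambda)f'f'^T .$$
We have $2[\lambda w+(1-\lambda)w']-(1,1,\tau)=(2\omega-1,\vartheta,0)$. It
follows that
\begin{equation}\label{eq-S33}
\Sigma_{33}=\lambda\omega^2(l-1)^2+(1-\lambda)\omega^2l^2
\end{equation}
and that, for every finite decomposition $\Sigma=\sum_n\xi^{(n)}(\xi^{(n)})^T$,
\begin{equation}\label{eq-identity}
B(h,g)=\lambda q(w)+(1-\lambda)q(w')-\sum_nq(\xi^{(n)}).
\end{equation}

\textbf{Case 2.} $\vartheta>0$ and $l\ge2$. We have $\omega l>\vartheta$ and
$f+\gamma f'=\omega(\gamma,0,\vartheta-\omega l)$. Hence the vector
$$\xi^{(0)}:=\frac{l\sqrt{1-\lambda}}{\omega l-\vartheta}\,(f+\gamma f')$$
satisfies $\xi^{(0)}_2=0$ and $(\xi^{(0)}_3)^2=(1-\lambda)\omega^2l^2$. By the
Cauchy--Schwarz inequality, $\Sigma-\xi^{(0)}(\xi^{(0)})^T$ is positive
semidefinite provided that
$$l^2(1-\lambda+\lambda\gamma^2)\le\lambda(\omega l-\vartheta)^2 .$$
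Since $1-\lambda+\lambda\gamma^2=\lambda\omega^2-\vartheta$, the right-hand side
minus the left-hand side is $\vartheta(l^2-2\lambda\omega l+\lambda\vartheta)$.
The last factor increases for $l\ge2$. At $l=2$ it equals
$2-(2-\lambda)\vartheta$, which is positive because
$(2-\lambda)\vartheta\le(2-\lambda)\lambda(2\omega-1)\le\frac53$.

Thus $\Sigma=\sum_{n\ge0}\xi^{(n)}(\xi^{(n)})^T$ for suitable further vectors.
By \eqref{eq-S33}, $\sum_{n\ge1}(\xi^{(n)}_3)^2=\lambda\omega^2(l-1)^2$. The
correction terms in \eqref{eq-qi} therefore cancel, separately for $i=l$ and
$i=l-1$, and \eqref{eq-identity} becomes
$$B(h,g)=\lambda q_{l-1}(w)+(1-\lambda)q_l(w')-q_l(\xi^{(0)})
-\sum_{n\ge1}q_{l-1}(\xi^{(n)}).$$
Every term on the right evaluates $B$ only at $2s$-sparse vectors. Those arising
from $w$ and $w'$ have squared norm $\omega^2H$. This proves \eqref{eq-B}.

\textbf{Case 3.} $\vartheta>0$, $l=1$, and $\tau\ge2\gamma$. Now
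$f=(\gamma,\gamma,-\tau)$, $f'=(\gamma,-1,\omega-\tau)$, and
$(1-\lambda)\omega=\tau/2$. Hence
$$\Sigma_{12}=\gamma\Big(\gamma-\frac\tau2\Big)\le0,\qquad
\Sigma_{13}=-\frac{\gamma\tau}2\le0,\qquad
\Sigma_{23}=-\frac{\vartheta\tau}2\le0 .$$
The positive vector $d:=(\tau/\gamma-1,1,1)$ is orthogonal to $f$ and $f'$, so
$\Sigma d=0$. Consequently,
$$\Sigma=\sum_{1\le i<k\le3}(-\Sigma_{ik})d_id_k
\Big(\frac{\mathbf e_i}{d_i}-\frac{\mathbf e_k}{d_k}\Big)
\Big(\frac{\mathbf e_i}{d_i}-\frac{\mathbf e_k}{d_k}\Big)^T .$$
In this decomposition each $\xi^{(n)}$ has a zero component. The corresponding
vectors are $2s$-sparse, so $q_1(\xi^{(n)})\ge0$. By
\eqref{eq-qi}--\eqref{eq-identity},
$$B(h,g)=\lambda q(w)+(1-\lambda)q_1(w')-\sum_nq_1(\xi^{(n)})
\le2\delta\omega^2H .$$

\textbf{Case 4.} $\vartheta>0$, $l=1$, and $\tau<2\gamma$. Here we argue
directly. By \eqref{eq-H}, $\tau\le\gamma H$. Since $K\ge4$, we get
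$\tau^2\le2H/(K-1)^2\le H/K$. The vector $u+\mathbf e_{j+1}$ is $2s$-sparse with
squared norm $H$, and each column of $A$ has norm at most $\sqrt{1+\delta}$.
Hence
$$\|Ah\|_2\ge\sqrt{(1-\delta)H}-\sqrt{1+\delta}\,\tau
\ge\sqrt H\,\big[\kappa(\delta)^{-\frac12}-\kappa(\Delta)^{-\frac12}\big].$$
The derivative of $\kappa(t)^{-1/2}$ is
$-[(1+t)\sqrt{1-t^2}]^{-1}\le-\frac4{3\sqrt3}$. Also,
$\sqrt H\ge\frac{\sqrt3}2\|h\|_2$ by \eqref{eq-H}. Thus
$\|Ah\|_2\ge\frac23(\Delta-\delta)\|h\|_2$, which finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-reduce}]
Let $T$ index the $s$ components of $h$ of largest magnitude. Then
$P(h_{T^\complement})\le P(h_T)+2\sigma$. By Lemma \ref{lem-key}, inequality
\eqref{eq-star} fails for some $c>0$. Let $G$ be its left-hand side, and put
$$t_i:=\min\{1,|h_i|/c\},\qquad\mu:=\sum_{i\notin T}t_i\le N-s.$$
Then
$$c^2\sum_it_i\le G<Kc^2\Big(\sum_it_i-2s\Big)\le K(\mu-s)c^2 .$$
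It follows that $2Ks<(K-1)\sum_it_i\le(K-1)(s+\mu)$, that is, $\mu>s/\Delta$. So
there is a $b$ for which $(\mu,b,c)$ is a $\Delta$-triple. Its size is at least
$\sqrt G\ge\|h\|_2$.

Since $G\ge\|h_T\|_2^2+\mu c^2$, we have $\|h_T\|_2^2\le sb^2$. Jensen's
inequality now gives $P(h_T)\le s\rho(\|h_T\|_1/s)\le s\rho(b)$. On the other
hand, a concave function on a polytope attains its minimum at an extreme point,
so
$$P(h_{T^\complement})\ge\sum_{i\notin T}\rho(t_ic)
\ge\lfloor\mu\rfloor\rho(c)+\rho\big((\mu-\lfloor\mu\rfloor)c\big)\ge\mu\rho(c).$$
These estimates imply \eqref{eq-cone}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-integer}]
For each $\mu\in[s/\Delta,N-s]$ there is exactly one $\Delta$-triple $(\mu,b,c)$
of size $R$. By \eqref{eq-triple}, both $(\mu-s)c^2$ and $b^2+c^2$ are
independent of $\mu$. Write $m:=\lfloor\mu\rfloor$ and $\theta:=\mu-m$, and let
$$F(\mu):=m\rho(c)+\rho(\theta c)-s\rho(b).$$
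The function $F$ is continuous, and its minimum is nonpositive by assumption. It
is positive at $s/\Delta$, where $b=c$. We show that every minimum point is an
integer.

Suppose that a minimum point $\mu$ is not an integer. Then it is an interior
point, and $F$ is smooth near it. With $\partial:=2(\mu-s)\frac d{d\mu}$, we have
$F\le0$, $\partial F=0$, and $\partial^2F\ge0$ at this point. Put
$$r_1:=\rho(c),\quad r_2:=\rho(\theta c),\quad r_3:=\rho(b),\quad
d_i:=r_i(1-r_i),\quad z:=\frac{c^2}{b^2},\quad Y:=\frac{2(\mu-s)}\theta-1 .$$
Then $0<r_2<r_1<r_3<1$, $z<1$, and
$$\partial\log c=-1,\quad\partial\log(\theta c)=Y,\quad\partial\log b=z,\quad
\partial Y=1-Y^2,\quad\partial z=-2z(1+z).$$
Since $t\rho'(t)=p\rho(t)[1-\rho(t)]$, we obtain
\begin{align*}
\partial F/p&=Yd_2-md_1-szd_3,\\
\partial^2F/p&=d_2-Y^2d_2(1-p+2pr_2)+pmd_1(1-2r_1)
+szd_3\big[2+z(2-p+2pr_3)\big].
\end{align*}
Let $D:=md_1$, $X:=D/d_2$, and $w:=szd_3/D>0$. The equation $\partial F=0$ says
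that $Y=X(1+w)$. The inequality $\partial^2F\ge0$ then becomes
\begin{equation}\label{eq-second}
X(1-p+2pr_2)(1+w)^2\le\frac1X+p(1-2r_1)+2w+wz(2-p+2pr_3).
\end{equation}
The inequality $F\le0$ means that $mr_1+r_2\le sr_3$, or equivalently
\begin{equation}\label{eq-Q}
Q:=m(1-r_1)\ge(m-s)+r_2+s(1-r_3).
\end{equation}
Observe that $m=s$ forces $Y=1$, and hence $X<1$. So $X\ge1$ implies $m\ge s+1$.

\textbf{Case 1.} $r_1+r_2>1$. Then $r_1>\frac12$ and
$Xr_2=Qr_1/(1-r_2)>Q>r_2$. Thus $X>1$ and $m\ge s+1$. Now \eqref{eq-Q} gives
$Xr_2>1+r_2$, so $X>2$ and $X(1-p+2pr_2)>2$. Hence \eqref{eq-second} implies
$2(1+w)^2<\frac12+5w$, which is false for every real $w$.

\textbf{Case 2.} $r_1+r_2\le1$. Then $d_2\le d_1$, so $X\ge m\ge1$. Thus
$m\ge s+1$, and the assumption on $p$ gives $X(1-p)\ge1$. In particular,
\begin{equation}\label{eq-a}
\frac1X+p(1-2r_1)<1 .
\end{equation}
From $sr_3\ge mr_1+r_2\ge D+d_2$ we get $w\ge z(1-r_3)(1+1/X)$. Therefore
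$X(1-p)w\ge z(1-r_3)(2-p)$, and
\begin{equation}\label{eq-b}
X(1-p)(1+w)^2\ge1+2w+wz(1-r_3)(2-p).
\end{equation}
Next, let
$$\xi:=\Big(\frac cb\Big)^p=\frac{r_1(1-r_3)}{r_3(1-r_1)}.$$
Then $\xi r_3\le r_1$. By $r_1/r_3\le s/m$ and \eqref{eq-Q}, we also have
$\xi\le s(1-r_3)/Q\le1-1/Q$. Consequently,
$$zr_3=\xi^{2/p}r_3\le\xi^{1/p}r_1\le e^{-1/(pQ)}r_1\le pQr_1=pD .$$
Since $Xr_2\ge D$ and $(1+w)^2\ge4w$, it follows that
\begin{equation}\label{eq-c}
2pXr_2(1+w)^2\ge8pDw\ge(2+p)wzr_3 .
\end{equation}
Adding \eqref{eq-b} and \eqref{eq-c}, we see that the left-hand side of
\eqref{eq-second} is at least $1+2w+wz(2-p+2pr_3)$. By \eqref{eq-a}, this
contradicts \eqref{eq-second}.

Both cases are impossible, so $F$ attains its nonpositive minimum at an integer.
\end{proof}

In the next two proofs, let $h:=x^\sharp-x$, and let $S$ index the $s$ components
of $x$ of largest magnitude. Put $\sigma:=P(x_{S^\complement})$. Since $x$ is
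feasible, $P(x+h)\le P(x)$. This and the subadditivity of $\rho$ give
\begin{equation}\label{eq-basic}
P(h_{S^\complement})\le P(h_S)+2\sigma,\qquad\|Ah\|_2\le2\epsilon .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-stable}]
Here $\sigma=0$. Since $E(\frac35)=0$, the assertion for $\Delta<\frac35$ follows
from the one for $\Delta=\frac35$. So let $\Delta\ge\frac35$, and suppose that
$\|h\|_2>3\epsilon/(\Delta-\delta_{2s})$.

By \eqref{eq-basic} and Proposition \ref{prop-reduce}, there is a $\Delta$-triple
of size $R\ge\|h\|_2$ with $\mu\le N-s$ which satisfies \eqref{eq-cone}. By
Proposition \ref{prop-integer}, we may assume that $\mu\in\mathcal M$. Lemma
\ref{lem-E}(i) then gives $R\le E_\mu(\Delta)\le E(\Delta)$, which proves
\eqref{eq-main}. For $\epsilon=0$, let $\Delta$ decrease to $\delta_{2s}$ and use
the continuity of $E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-comp}]
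Let $\Delta_0:=(6\Delta+\delta)/7$. Since $\Delta\ge1/\sqrt2$, we have
$\Delta_0\ge\frac35$. Put $K_0:=\kappa(\Delta_0)\ge4$ and $K:=\kappa(\Delta)$.
Suppose that $\|h\|_2>4\epsilon/(\Delta-\delta)$. Then Proposition
\ref{prop-reduce} provides a $\Delta_0$-triple with
$\mu\rho(c)\le s\rho(b)+2\sigma$. By \eqref{eq-triple}, it satisfies
$$s(b^2+c^2)=(K_0-1)(\mu-s)c^2,\qquad
\|h\|_2^2\le\frac{K_0}{K_0-1}\,s(b^2+c^2)\le3sb^2 .$$
It remains to bound $b$. Define $\mu'$ by $s(b^2+c^2)=(K-1)(\mu'-s)c^2$. Then
$(\mu',b,c)$ is a $\Delta$-triple, and
$$\mu-\mu'=s\,\frac{b^2+c^2}{2c^2}\Big(\frac1{\Delta_0}-\frac1\Delta\Big)
\ge s\,\frac bc\,\frac{\Delta-\delta}7 .$$
If $\mu'\rho(c)\le s\rho(b)$, then (i) and (iii) of Lemma \ref{lem-E} give
$$b^p\le\frac{ap\,(\Delta-\delta(p))}{(1-\Delta)(1-\delta(p))}.$$
Otherwise, using $\frac bc\rho(c)\ge\rho(b)$, we obtain
$$2\sigma\ge(\mu-\mu')\rho(c)\ge s\rho(b)\frac{\Delta-\delta}7 .$$
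The assumption on $\sigma$ then gives $\rho(b)\le\frac12$, so
$b^p\le2a\rho(b)\le28a\sigma/[s(\Delta-\delta)]$. In both cases the stated bound
follows.
\end{proof}

\section{Sharpness of the Error Bounds}\label{sec-sharp}

We use matrices with a one-dimensional kernel, of the type introduced by Davies
and Gribonval \cite{DG09}. Let $\delta\in(0,1)$, and let $m$ be an integer with
$s/\delta\le m\le N-s$. Put
$$T:=\{1,\ldots,s\},\quad T':=\{s+1,\ldots,s+m\},\quad
\alpha:=\alpha_m(\delta)\le1,\quad w:=\mathbf 1_T+\alpha\mathbf 1_{T'} .$$
Let $\Pi$ be the orthogonal projection onto $w^\perp$, and let
$A_{m,\delta}:=\sqrt{1+\delta}\,\Pi$. Every $2s$-sparse $z$ satisfies
$\langle z,w\rangle^2\le s(1+\alpha^2)\|z\|_2^2$. Hence
$$\|z\|_2^2\ge\|\Pi z\|_2^2\ge\frac{(m-s)\alpha^2}{s+m\alpha^2}\|z\|_2^2
=\frac{\|z\|_2^2}{\kappa(\delta)},$$
and so $\delta_{2s}(A_{m,\delta})\le\delta$.

\subsection{Noiseless Measurements}

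\begin{proof}[Proof of Theorem \ref{thm-exact}]
Let $m\le N-s$ be an integer with $E_m(\delta)>0$, and let $(m,b,c)$ be the
$\delta$-triple of size $E_m(\delta)$. Take $A:=A_{m,\delta}$,
$x:=-b\mathbf 1_T$, and $y:=Ax$. The feasible vectors are $x+tbw$ with
$t\in\mathbb R$, and
$$P(x+tbw)=s\rho((1-t)b)+m\rho(tc).$$
This function is decreasing on $(-\infty,0]$, concave on $[0,1]$, and increasing
on $[1,\infty)$. By Lemma \ref{lem-E}(i), its value at $1$ does not exceed its
value at $0$. Thus $x+bw$ is a minimizer, and its error is
$b\|w\|_2=E_m(\delta)$. Together with Theorem \ref{thm-stable}, this shows that,
for every $p\in(0,1]$,
$$\max_{m\in\{s+1,\ldots,N-s\}}E_m(\delta)\le\mathcal E(\delta,0)\le E(\delta).$$
The two sides coincide when $p\le\frac s{s+1}$. In general,
$E_\mu(\delta)/\sqrt s$ depends on $\mu$ and $s$ only through $r=\mu/s$, and it
is continuous in $r$. This gives the asserted limit.
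\end{proof}

\begin{remark}\label{rem-examples}
\begin{enumerate}
\item[(i)] Let $p\le\frac s{s+1}$ and $\delta\ge\delta_*$, and let $m$ attain the
minimum in \eqref{eq-E}. Then $m\alpha^p\le s$. The same argument shows that
$x+bw$ is an $\ell_p$ minimizer for every $b>0$. So the error of $\ell_p$
minimization is unbounded.
\item[(ii)] Let $l:=s+\lceil\frac{s(1-\delta)}{2\delta}\rceil$ and $N\ge2l$. Use
$w:=\mathbf 1_{\{1,\ldots,2l\}}$ in the definition of the matrix; again
$\delta_{2s}\le\delta$. For $x:=-b\mathbf 1_{\{1,\ldots,l\}}$, the vector $x+bw$
is a noiseless minimizer for every $b>0$, while $\sigma<l-s$. Thus no bound as in
Theorem \ref{thm-comp} can hold once $\sigma$ is allowed to reach
$\lceil\frac{s(1-\delta)}{2\delta}\rceil$.
\end{enumerate}
\end{remark}

\subsection{Noisy Measurements}

For the lower bound, a distant feasible vector with a smaller penalty than $x$ is
not enough, since a vector close to $x$ might be better still. We choose the
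noise orthogonal to the columns indexed by the support of $x$. Then every nearby
feasible vector gains less than a certain distant one.

\begin{proof}[Proof of Theorem \ref{thm-noise}]
Dividing $x$, $y$, and $\epsilon$ by $a^{1/p}$ reduces the theorem to $a=1$.
Since $2s\in\mathcal M$, we have $\kappa(\delta_*)\le2^{2/p}+2$, and so
$1-\delta_*\sim1$.

\textbf{Step 1.} \emph{The upper bound.} For $\epsilon=0$ it follows from
Theorem \ref{thm-stable} and \eqref{eq-Ebound}. For $\epsilon>0$, apply
\eqref{eq-main} and \eqref{eq-Ebound} with
$$\Delta:=\delta+\frac{1-\delta}2
\min\Big\{1,\Big(\frac\epsilon{\sqrt s}\Big)^{\frac p{1+p}}\Big\}.$$
This gives
$$\mathcal E(\delta,\epsilon)\lesssim(1-\delta)^{-\frac1p}
\Big[\epsilon+(s^{p/2}\epsilon)^{\frac1{1+p}}
+\sqrt s\,(\delta-\delta_*)_+^{\frac1p}\Big].$$
If $\delta<\delta_*$, then the choice $\Delta=\delta_*$ also gives
$\mathcal E(\delta,\epsilon)\le3\epsilon/(\delta_*-\delta)$. These two estimates
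prove the upper bound, for every $p$.

\textbf{Step 2.} \emph{Reduction of the lower bound.} The example $A=I$, $y=0$,
$x=\epsilon\mathbf e_1$ shows that $\mathcal E(\delta,\epsilon)\ge\epsilon$.
Appending a zero row to $A$ and the entry $\epsilon$ to $y$ shows that
$\mathcal E(\delta,\epsilon)\ge\mathcal E(\delta,0)$. Also, $\mathcal E$ is
nondecreasing in $\delta$.

Let the integer $m$ attain the minimum in \eqref{eq-E}, and put $r:=m/s$. Since
$\varphi(r)\ge\max\{r,\frac2{r-1}\}$, we have $r\sim1$ and $r-1\sim1$. For
$\delta\in[1/r,1)$, let $\zeta(\delta):=r\alpha_m(\delta)^p-1$. Then
$$\zeta(1/r)=r-1,\qquad\zeta(\delta_*)=0,\qquad
-\zeta'(\delta)=\frac{pr(r-1)\,\alpha_m(\delta)^{p+2}}{(1-\delta)^2}.$$
Since $\frac{1-\delta}{2(r-1)}\le\alpha_m(\delta)^2\le1$, we have
$-\zeta'\gtrsim1$ on $[1/r,1)$ and $-\zeta'\lesssim1$ on $[1/r,\delta_*]$. In
particular, $\delta_*-1/r\gtrsim1$. So, for $\delta<1/r$, we have
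$\mathcal R(\delta,\epsilon)\lesssim\epsilon\le\mathcal E(\delta,\epsilon)$. For
$\delta>\delta_*$, Theorem \ref{thm-exact} gives
$$\mathcal E(\delta,\epsilon)\ge E_m(\delta)
\gtrsim\sqrt s\,|\zeta(\delta)|^{\frac1p}
\gtrsim\sqrt s\,(\delta-\delta_*)^{\frac1p}.$$
By the monotonicity in $\delta$, it remains to treat $\delta\in[1/r,\delta_*]$
and $\epsilon>0$. In this range, $0\le\zeta\lesssim\delta_*-\delta$ and
$\alpha:=\alpha_m(\delta)\ge r^{-1/p}\gtrsim1$. Define
$$\tau:=\frac{\epsilon}{\sqrt{(1+\delta)m}},\qquad
b:=\min\Big\{\frac{p\tau}{4\zeta},\Big(\frac{p\tau}4\Big)^{\frac1{1+p}}\Big\}.$$
It suffices to show that $\mathcal E(\delta,\epsilon)\gtrsim\sqrt s\,b$.

Fix $C\ge\frac1\alpha+\frac{32}{p\alpha^2}$ depending only on $p$. Since $p<1$,
we can fix $\nu>0$, depending only on $p$, such that
$$3\nu\le\alpha,\qquad64C\nu\le p,\qquad(2\nu)^{p-1}\ge2C .$$
If $\tau\ge\nu^2b$, then $\mathcal E(\delta,\epsilon)\ge\epsilon\gtrsim\sqrt s\,b$.
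So assume that $\tau<\nu^2b$. Then $3\tau\le\alpha b$. Also $b\le1$, because
$b^{1+p}\le\tau\le b$.

\textbf{Step 3.} \emph{A distant feasible vector.} Since $m\ge2$, there is a
vector $g$ supported in $T'$ with $\sum_ig_i=0$, $\|g\|_2=\sqrt m$, and
$\|g\|_\infty\le2$. Note that $\Pi g=g$. Take
$$A:=A_{m,\delta},\qquad x:=-b\mathbf 1_T,\qquad y:=A(x+\tau g).$$
Then $\|Ax-y\|_2=\epsilon$, and $x+f$ is feasible if and only if
\begin{equation}\label{eq-feas}
\|\Pi f-\tau g\|_2\le\tau\sqrt m .
\end{equation}
The vector $f^0:=bw+\tau g-\tau\mathbf 1_{T'}$ satisfies \eqref{eq-feas}. The
vector $x+f^0$ is supported in $T'$, where its components are nonnegative with
mean $\alpha b-\tau$. By $\rho(t)\le t^p$ and the concavity of $t^p$,
$$P(x+f^0)\le m(\alpha b-\tau)^p\le s(1+\zeta)b^p-pm\tau b^{p-1}.$$
Since $P(x)\ge sb^p(1-b^p)$, the choice of $b$ gives
\begin{equation}\label{eq-far}
P(x+f^0)-P(x)\le mb^{p-1}\big(\zeta b+b^{1+p}-p\tau\big)
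\le-\frac p2\,m\tau b^{p-1}.
\end{equation}

\textbf{Step 4.} \emph{Nearby feasible vectors.} Let $f$ satisfy \eqref{eq-feas}
and $\|f\|_2\le\nu b\sqrt s$. Put $L:=\|f_{T^\complement}\|_1$. From
\eqref{eq-feas} we obtain
$$\|\Pi f\|_2\le2\tau\sqrt m,\qquad
\|\Pi f\|_2^2\le2\tau\langle g,f\rangle\le4\tau L .$$
Write $f=\Pi f+\lambda w$, so that $|\lambda|\le\|f\|_2/\|w\|_2\le\nu b$. Summing
over $T'$ gives $|\lambda|\alpha m\le L+\sqrt m\,\|\Pi f\|_2$. Therefore
$$\|f_T\|_1\le s|\lambda|+\sqrt s\,\|\Pi f\|_2
\le\frac{L+4\sqrt{m\tau L}}\alpha\le\frac p8\,m\tau+CL .$$
For $i\in T$, concavity gives
$\rho(-b+f_i)\ge\rho(b)(1-|f_i|/b)\ge\rho(b)-b^{p-1}|f_i|$.

Now let $i\notin T$. If $|f_i|\le2\nu b$, then
$\rho(f_i)\ge\frac12|f_i|^p\ge Cb^{p-1}|f_i|$. If $|f_i|>2\nu b$, then
$|f_i|\le2|(\Pi f)_i|$, and hence $|f_i|\le2(\Pi f)_i^2/(\nu b)$. The components
of the second kind thus contribute at most $8m\tau^2/(\nu b)\le8\nu m\tau$ to
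$L$. Altogether,
$$P(x+f)-P(x)\ge b^{p-1}\Big[-\frac p8\,m\tau-CL+C(L-8\nu m\tau)\Big]
\ge-\frac p4\,m\tau b^{p-1}.$$
By \eqref{eq-far}, $x+f$ is not a minimizer. Hence every minimizer satisfies
$\|x^\sharp-x\|_2>\nu b\sqrt s$, which finishes the proof.
\end{proof}

\section{Conclusions}\label{sec-con}

The condition $\delta_{2s}<\overline\delta$ of \cite{LCGY} is not needed for a
uniform error bound. For all $a$ and $p$, the error of $P_{a,p}$ minimization is
bounded independently of the sparse signal as soon as $\delta_{2s}<1$. For
$p\le\frac s{s+1}$, the worst-case noiseless error is exactly $E(\delta)$, and
the worst-case noisy error has the order \eqref{eq-rate} when $N\ge3s$ and
$\delta$ is bounded away from $1$. This range contains every $s$ when
$p\le\frac12$, and all but finitely many $s$ for each $p<1$.

For $\frac s{s+1}<p\le1$, the upper bounds remain valid. In that range, however,
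we have determined the noiseless error only asymptotically in $s$, and we have
not shown that the exponent $\frac1{1+p}$ is optimal. All results concern global
minimizers of \eqref{eq-P}; they make no assertion about the convergence of a
particular algorithm.

\begin{thebibliography}{99}

\bibitem{CZ14} T. Cai and A. Zhang, Sparse representation of a polytope and
recovery of sparse signals and low-rank matrices, IEEE Trans. Inform. Theory 60
(2014), 122--132.

\bibitem{CT05} E. J. Cand\`es and T. Tao, Decoding by linear programming, IEEE
Trans. Inform. Theory 51 (2005), 4203--4215.

\bibitem{DG09} M. E. Davies and R. Gribonval, Restricted isometry constants where
$\ell^p$ sparse recovery can fail for $0<p\le1$, IEEE Trans. Inform. Theory 55
(2009), 2203--2214.

\bibitem{GN07} R. Gribonval and M. Nielsen, Highly sparse representations from
dictionaries are unique and independent of the sparseness measure, Appl. Comput.
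Harmon. Anal. 22 (2007), 335--355.

\bibitem{LCGHY} Z. Li, W. Chen, H. Ge, L. Huo and D. Yang, Stable image
reconstruction via two-parameter power-scale variation minimization,
arXiv:2606.23083.

\bibitem{LCGY} Z. Li, W. Chen, H. Ge and D. Yang, A novel two-parameter penalty:
relaxation degree analysis and sparse signal recovery, arXiv:2603.09722.

\bibitem{LJG15} J. Liu, J. Jin and Y. Gu, Robustness of sparse recovery via
$F$-minimization: a topological viewpoint, arXiv:1301.0093.

\bibitem{S12} Q. Sun, Recovery of sparsest signals via $\ell_q$-minimization,
Appl. Comput. Harmon. Anal. 32 (2012), 329--341.

\bibitem{WC16} J. Woodworth and R. Chartrand, Compressed sensing recovery via
nonconvex shrinkage penalties, arXiv:1504.02923.

\bibitem{XX13} G. Xu and Z. Xu, On the $\ell_1$-norm invariant convex $k$-sparse
decomposition of signals, J. Oper. Res. Soc. China 1 (2013), 537--541.

\bibitem{YSMGS} C. Yang, X. Shen, H. Ma, Y. Gu and H. C. So, Sparse recovery
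conditions and performance bounds for $\ell_p$-minimization, IEEE Trans. Signal
Process. 66 (2018), doi:10.1109/TSP.2018.2862402.

\bibitem{ZL19} R. Zhang and S. Li, Optimal RIP bounds for sparse signals recovery
via $\ell_p$ minimization, Appl. Comput. Harmon. Anal. 47 (2019), 566--584.

\bibitem{Z26} R. Y. Zhang, Sharp restricted isometry thresholds for global minima
of rank-restricted matrix LASSO, arXiv:2608.29018.

\bibitem{ZX18} S. Zhang and J. Xin, Minimization of transformed $L_1$ penalty:
theory, difference of convex function algorithm, and robust application in
compressed sensing, Math. Program. 169 (2018), 307--336.

\end{thebibliography}
\end{document}
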